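# Sharp Non-Asymptotic Analysis of Track-and-Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Track-and-Stop answers a question about a bandit with about $T\ell$ samples as the risk $\delta$ vanishes, where $T$ is the characteristic time of the instance and $\ell=\log(1/\delta)$. Poiani, Bernasconi and Celli bounded its excess over $T\ell$ by $T^{7/4}\ell^{3/4}+T^4$, up to logarithms. We show that the worst-case excess is exactly of order $T^{5/4}\ell^{3/4}+T^2$, with no logarithmic gap between the upper and lower bounds. At every fixed instance, whatever the structure, the excess is $O(\sqrt\ell)$, and this order is also attained. The upper bounds extend to Sticky Track-and-Stop, whose additional instance-dependent term drops from an eighth power to a fourth. Finally, in best-arm identification with three Gaussian arms, Track-and-Stop can need $T^{15/8-o(1)}$ samples in expectation at a fixed confidence level.

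## 1 Introduction

In a pure exploration problem, a learner samples $K$ arms with unknown means $\mu\in\mathcal M$. It must return an element of a set $i^\star(\mu)$ of correct answers with probability at least $1-\delta$. The standard example is best-arm identification (BAI). As $\delta\to0$, the optimal expected number of samples is equivalent to $T\ell$, where $T=T^\star(\mu)$ is the characteristic time and $\ell=\log(1/\delta)$. Track-and-Stop (TaS; Garivier & Kaufmann, 2016) attains this limit when the correct answer is unique. Sticky Track-and-Stop (S-TaS; Degenne & Koolen, 2019) attains it when several answers may be correct.

Poiani et al. (2026) proved the first finite-confidence guarantees for these two algorithms. They show that the stopping statistic at time $t$ lags behind $t/T$ by $\widetilde O(t^{3/4})$. The resulting bounds are weaker than those known for optimistic variants of TaS, and it was not known whether the algorithm or the analysis is responsible. This leads to the question:

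> *By how much does the sample complexity of TaS really exceed $T\ell$?*

We determine the order of this excess. In the table, the number of arms, the family of distributions and the range of the means are fixed, and $T\ge1$.

| Regime | Poiani et al. (2026), up to logarithms | Our upper bound | Our lower bound for TaS |
|---|---|---|---|
| Worst case given $T,\ell$ | $T^{7/4}\ell^{3/4}+T^4$ | $T^{5/4}\ell^{3/4}+T^2$ | $T^{5/4}\ell^{3/4}+T^2$ |
| Fixed instance, $\delta\to0$ | $\ell^{3/4}$ | $\sqrt\ell$ | $\sqrt\ell$ on some instances |
| Worst case in BAI | $T^{7/4}\ell^{3/4}+T^4$ | $T^{3/2}\sqrt\ell+T^2$ | $T^{15/8-o(1)}$ at fixed $\delta$ |

The upper bounds concern the same algorithm as those of Poiani et al. They need neither uniqueness nor smoothness of the oracle weights.

### 1.1 Related Work

**Single-Answer Problems and TaS.** The closest work is Poiani et al. (2026). We take from it the idea of comparing the stopping statistic with the values optimized by the sampling rule, and the use of the fact that a wrong answer has value zero at the true means. What we add is a comparison at the scale of the instance, a bootstrap argument that removes the $t^{3/4}$ term, moment bounds that remove the logarithms, and the lower bounds.

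Other finite-confidence results concern different sampling rules (Degenne et al., 2019; Wang et al., 2021; Barrier et al., 2022; Jourdan & Degenne, 2023). At a fixed instance, the bound of Degenne et al. (2019) for Optimistic TaS has remainder $O(\sqrt{\ell\log\ell})$. Nguyen & Dam (2026) obtain the same remainder for a Bernoulli top-two rule, relative to its own leading constant. Theorem 1 gives plain TaS a smaller remainder than both. Theorem 3 shows, however, that TaS cannot match Optimistic TaS uniformly over instances.

The mechanism behind our lower bounds has been noticed before. Garivier & Kaufmann (2016) introduced forced exploration because plug-in weights may abandon a badly estimated arm. Degenne et al. (2019) found experimentally that TaS is slow on the Minimum Threshold problem, which we use in Theorem 3. Tied suboptimal arms are a known difficulty for top-two rules (Jourdan et al., 2022; Nguyen & Dam, 2026). We know of no earlier proof of a polynomial loss for TaS with its forced exploration in place.

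**Multiple-Answer Problems and S-TaS.** Degenne & Koolen (2019) settled the asymptotic complexity. To our knowledge, the only finite-confidence bound for the general setting is Theorem 2 of Poiani et al. (2026), which our Theorem 2 improves.

## 2 Background

The $K\ge2$ arms belong to a one-parameter canonical exponential family with an open interval $\Theta$ of means. We write $d$ for the KL divergence and $\nu_p$ for the natural parameter of mean $p$. The answer set $\mathcal I$ is finite. At time $t$ the learner pulls arm $k_t$, and $N(t)$ and $\hat\mu(t)$ are the vectors of counts and empirical means. An algorithm with stopping time $\tau_\delta$ is $\delta$-correct if it errs with probability at most $\delta$ on every $\mu\in\mathcal M$.

**Additional Notation.** Let $\neg i=\{\lambda\in\mathcal M:i\notin i^\star(\lambda)\}$, which we assume nonempty. For $w\in\mathbb R_+^K$, put
$$G_i(w,x)=\inf_{\lambda\in\neg i}\sum_k w_k\,d(x_k,\lambda_k).$$
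This function is homogeneous and superadditive in $w$. It vanishes at $x=\mu$ if $i\notin i^\star(\mu)$. The simplex is $\Delta_K$. For a random variable, $\|\cdot\|_p$ is the $L^p(\mathbb P_\mu)$ norm. The symbol $\lesssim$ hides universal constants only.

**Characteristic Time.** Let $T^{-1}=\max_i\max_{\omega\in\Delta_K}G_i(\omega,\mu)$, assumed positive, and let $i_F(\mu)$ be the set of maximizing answers. Fix a total order on $\mathcal I$ and let $\imath$ be the first element of $i_F(\mu)$. Write
$$\Phi(w)=G_\imath(w,\mu),\qquad \Omega^\star=\operatorname{argmax}_{\Delta_K}\Phi .$$
In a single-answer problem, every $\delta$-correct algorithm with $\mathbb E_\mu\tau_\delta<\infty$ satisfies (Garivier & Kaufmann, 2016, Eq. (2) and Remark 2), for $\delta\le0.1$,
$$\sum_k\mathbb E_\mu[N_k(\tau_\delta)]\,d(\mu_k,\lambda_k)\ge\log\frac1{2.4\delta}\ge\ell-1\qquad\text{for all }\lambda\in\operatorname{cl}(\neg\imath).\tag{1}$$

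**Track-and-Stop.** Let $\tilde\mu(t)$ be the projection of $\hat\mu(t)$ on the box $J^K$ of Assumption 1 below. After pulling each arm once, TaS computes
$$\omega(t)\in\operatorname{argmax}_{\omega\in\Delta_K}\max_iG_i(\omega,\tilde\mu(t)).$$
It then applies *C-Tracking*. It takes an $\ell_\infty$ projection $\tilde\omega(t)$ of $\omega(t)$ on $\Delta_K\cap[\epsilon_t,1]^K$, where $\epsilon_t=(K^2+t)^{-1/2}/2$, and pulls
$$k_{t+1}\in\operatorname{argmax}_k\Big(\sum_{s=K}^t\tilde\omega_k(s)-N_k(t)\Big).$$
It stops once $\max_iG_i(N(t),\hat\mu(t))\ge\beta_{t,\delta}$ and returns a maximizing answer. Ties are broken by any fixed rule. This is the version in Theorem 1 of Poiani et al. (2026). The original, *unprojected* version uses $\hat\mu(t)$ in place of $\tilde\mu(t)$.

**Sticky Track-and-Stop.** Let $\mathcal C_t=\{\lambda\in\mathcal M:\sum_kN_k(t)d(\hat\mu_k(t),\lambda_k)\le8K\log t\}$. Let $i_t$ be the first answer in $\bigcup_{\lambda\in\mathcal C_t}i_F(\lambda)$, or any answer if $\mathcal C_t$ is empty. S-TaS differs from TaS only in taking $\omega(t)\in\operatorname{argmax}_{\omega}G_{i_t}(\omega,\tilde\mu(t))$.

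## 3 Sharp Analysis for Track-and-Stop

**Assumption 1 (Bounded parameters).** $\mathcal M\subseteq J^K$ for a compact interval $J\subset\Theta$.

**Assumption 2 (Threshold).** For some $b\ge0$, $\beta_{t,\delta}\le\ell+b(\sqrt\ell+\sqrt t)$ for all $t\ge K$.

Assumption 2 covers the usual thresholds. One is $\log(C_Kt^2/\delta)$, which is $\delta$-correct for large enough $C_K$ (Degenne & Koolen, 2019). Another is the threshold $\ell+K\log(4\ell+1)+6K\log(\log t+3)$ used by Poiani et al. (2026), for which $b=9K$ works.

Let $\sigma^2$ and $v$ be the largest and smallest variances on $J$. Let $L=\max_{p,p'\in J}d(p,p')$ and $D=\max_{p,p'\in J}|\nu_p-\nu_{p'}|$. Define
$$H=\min\{2DT,\sqrt{8T/v}\},\qquad A=\sigma H\sqrt{\log 2K},\qquad B=(1+T)(KL+K\sigma D+b).$$
Since $LT\ge1$, we have $B\ge K$.

Call $(\gamma,q)\in(0,1]\times[1,\infty)$ a *domination pair* if every $\omega\in\Delta_K$ with $T\Phi(\omega)\ge1-\gamma$ satisfies $q\omega\ge\omega^\star$ coordinatewise for some $\omega^\star\in\Omega^\star$. Such a pair always exists.

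**Lemma 1 (Domination).** *Every instance has a domination pair with $q=2$. In unstructured BAI, $\big(1/2,\,4(\sigma^2/v)^2\sqrt K\big)$ is a domination pair of every instance.*

**Theorem 1 (Non-Asymptotic Bound for TaS).** *Let $i^\star$ be single-valued and let Assumptions 1 and 2 hold. For every $\delta\in(0,1)$ and every domination pair $(\gamma,q)$, TaS satisfies*
$$\mathbb E_\mu[\tau_\delta]\le T\ell+C\min\{\mathcal R_1,\mathcal R_2\},$$
*where $C$ is a universal constant and*
$$\mathcal R_1=A(T\ell)^{3/4}+B\sqrt{T\ell}+A^4+B^2,\qquad \mathcal R_2=qB\sqrt{T\ell}+q^2B^2+\frac{A^4}{\gamma^3}+\frac{B^2}{\gamma}.$$

To read the theorem, fix the family, $J$, $K$ and $b$, and let $T\ge1$. Then $A=O(\sqrt T)$ and $B=O(T)$. Since $T^{3/2}\sqrt\ell=(T^{5/4}\ell^{3/4})^{2/3}(T^2)^{1/3}$, the remainder $\mathcal R_1$ gives
$$\mathbb E_\mu[\tau_\delta]\le T\ell+O\big(T^{5/4}\ell^{3/4}+T^2\big),\tag{2}$$
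uniformly over structures, questions and instances. Thus TaS is within a factor $1+o(1)$ of optimal once $\ell\gg T$, whereas the earlier bound needs at least $\ell\gg T^3$.

By Lemma 1, the remainder $\mathcal R_2$ is $O(\sqrt\ell)$ at every fixed instance. In BAI it is $O(T^{3/2}\sqrt\ell+T^2)$ uniformly.

**Proof Sketch.** The square root of $G_i$ is Lipschitz in the means. An estimation error $e$ therefore wastes a fraction $O(e\sqrt T)$ of a round, rather than $O(eT)$. Forced exploration gives $e\approx s^{-1/4}$ at round $s$, and summing over rounds yields $\mathcal R_1$.

This first bound shows that $N(s)/s$ eventually has nearly optimal value, so it dominates a multiple of some $\omega^\star\in\Omega^\star$. We then repeat the comparison with this particular $\omega^\star$, which may change from round to round. The error of each arm is now weighted by how often that arm is pulled. The total loss falls to $O(\sqrt t)$, which yields $\mathcal R_2$. Appendix A gives the full proof.

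**Removing the projection step.** Suppose every $\mu_k$ is at distance at least $F>0$ from the endpoints of $J$. This can be arranged by enlarging $J$. Then Theorem 1 holds for unprojected TaS with the additional term $C(\sigma^2\log(2K)/F^2)^2$. This is also proved in Appendix A.

## 4 Analysis for Sticky Track-and-Stop

**Theorem 2 (Non-Asymptotic Bound for S-TaS).** *Let Assumptions 1 and 2 hold. Let $\epsilon_\mu>0$ be such that $i_F(\lambda)\subseteq i_F(\mu)\cup(\mathcal I\setminus i^\star(\mu))$ for all $\lambda\in\mathcal M$ with $\|\lambda-\mu\|_\infty\le\epsilon_\mu$. Put $m_\mu=\sigma^2K(\epsilon_\mu^{-2}+H^2)$. For every $\delta\in(0,1)$ and every domination pair, S-TaS satisfies*
$$\mathbb E_\mu[\tau_\delta]\le T\ell+C\big(\min\{\mathcal R_1,\mathcal R_2\}+m_\mu^2\log^2(e+m_\mu)\big).$$

The radius $\epsilon_\mu$ is that of Poiani et al. (2026). It exists because $\mathcal I$ is finite and the value of each answer is continuous in the means. Their bound contains a term of order $\epsilon_\mu^{-8}\log^4(1/\epsilon_\mu)$, which becomes $\epsilon_\mu^{-4}\log^2(1/\epsilon_\mu)$ here. The excess is also $O(\sqrt\ell)$ at every fixed instance, including those where several answers are equally easy to certify.

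**Proof Sketch.** The proof of Theorem 1 tolerates arbitrary behavior on some rounds, at a cost proportional to their expected number. For S-TaS it is enough to count the rounds with $i_s\ne\imath$. See Appendix B.

## 5 Lower Bounds for Track-and-Stop

In this section the arms are Gaussian with unit variance, $J=[-1,1]$, and TaS may be projected or not. We assume
$$\beta_{t,\delta}\ge\ell+5h(t),\qquad h(t)=\log(\log t+3).\tag{3}$$
Both thresholds of Section 3 satisfy (3), the first for large enough $C_K$.

**Theorem 3 (Tightness).** *Assume (3), and that the threshold makes TaS $\delta$-correct on two-armed problems. There are universal constants $c,T_0>0$ such that the following hold for all $T\ge T_0$ and $\delta\le0.1$.*

1. *Some two-armed single-answer instance with characteristic time $T$, not depending on $\delta$, has $\mathbb E_\mu[\tau_\delta]\ge T\ell+c(\sqrt{T\ell}+T^2)$.*
2. *Some two-armed single-answer instance with characteristic time $T$ has $\mathbb E_\mu[\tau_\delta]\ge T\ell+c(T^{5/4}\ell^{3/4}+T^2)$.*

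Part 2 matches (2) up to a constant. Part 1 shows that the fixed-instance order $\sqrt\ell$ cannot be improved in general. The $T^2$ term is obtained on a problem built for the purpose, but a polynomial loss also occurs in ordinary BAI.

**Theorem 4 (Polynomial Loss in BAI).** *Assume (3) and consider BAI with three arms. For every $\eta_0>0$, all sufficiently large $n$ and every $\delta\in(0,1)$, one of the three permutations $\mu$ of $(n^{-1/2},0,0)$ satisfies*
$$\mathbb E_\mu[\tau_\delta]\ge T^{15/8-\eta_0}.$$

At fixed $\delta$, confidence-bound algorithms such as LUCB (Kalyanakrishnan et al., 2012) have expected sample complexity nearly linear in $T$. In this regime TaS is therefore polynomially worse.

**The proof idea.** Forced exploration needs about $n^2$ rounds to give an arm $n$ more samples. If the empirical mean of the most informative arm is misleading over a stretch of $n$ samples, TaS can neglect it for $n^2$ rounds. For Theorem 3 we arrange this with constant probability, with $n\asymp T$ or $n\asymp\sqrt{T\ell}$.

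In BAI the neglected arm keeps a positive weight. That weight is proportional to the squared empirical gap between the two tied arms, which shrinks over time. An underestimate of probability $n^{-1/8-o(1)}$ is then enough. Appendix C gives the full proofs.

## 6 Conclusion

For a fixed number of arms, the worst-case excess of TaS is of order $T^{5/4}\ell^{3/4}+T^2$. At each instance the excess is $O(\sqrt\ell)$. Our lower bounds concern rates and have large constants, so they do not conflict with the good performance of TaS on standard BAI benchmarks.

Some questions are left open. The exact exponent of $T$ in BAI at fixed confidence lies in $[15/8,2]$. We do not claim that the dependence on $K$, or on $\epsilon_\mu$ in Theorem 2, is optimal. Our results concern C-Tracking only.

## A Non-Asymptotic Bound for Track-and-Stop

In all the appendices, each arm has its own i.i.d. sequence of rewards, and the $m$-th pull reveals the $m$-th term. The sampling rule is continued after $\tau_\delta$. Lemmas 6–8 are stated and proved in Appendix D.

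We use the following facts about BAI (Garivier & Kaufmann, 2016, Lemmas 3–4 and Theorem 5). Let arm 1 be best, and put
$$y_k=\frac{\omega_1\mu_1+\omega_k\mu_k}{\omega_1+\omega_k},\qquad \phi_k(\omega)=\omega_1d(\mu_1,y_k)+\omega_kd(\mu_k,y_k).$$
Then $\Phi=\min_{k\ne1}\phi_k$. Its maximizer is unique, has positive coordinates, and satisfies
$$\phi_k(\omega^\star)=1/T\quad(k\neq1),\qquad\sum_{k\ne1}\frac{d(\mu_1,y_k)}{d(\mu_k,y_k)}=1.\tag{4}$$

*Proof of Lemma 1.* The set
$$O=\bigcup_{\omega^\star\in\Omega^\star}\{\omega\in\Delta_K:\ \omega_k>\omega^\star_k/2\text{ whenever }\omega^\star_k>0\}$$
is relatively open and contains $\Omega^\star$. The function $\Phi$ is continuous by Lemma 7(a). Hence, for some $\gamma>0$, we have $T\Phi<1-\gamma$ on the compact set $\Delta_K\setminus O$. So $(\gamma,2)$ is a domination pair.

For BAI, let $\rho=\sigma^2/v$ and $g_k=\mu_1-\mu_k$. On $J$, $d(p,p')$ lies between $(p-p')^2/(2\sigma^2)$ and $(p-p')^2/(2v)$. Therefore
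$$\frac{g_k^2}{2\sigma^2}\frac{\omega_1\omega_k}{\omega_1+\omega_k}\le\phi_k(\omega)\le\frac{g_k^2}{2v}\frac{\omega_1\omega_k}{\omega_1+\omega_k},$$
and (4) gives $\rho^{-1}\le\sum_{k\ne1}(\omega_k^\star/\omega_1^\star)^2\le\rho$.

In particular $\omega_k^\star\le\sqrt\rho\,\omega^\star_1$, so $\phi_k(\omega^\star)=1/T$ implies $\omega_k^\star\le4\sigma^2\sqrt\rho/(Tg_k^2)$. If $T\Phi(\omega)\ge1/2$, then $\min(\omega_1,\omega_k)\ge v/(Tg_k^2)$. Thus $\omega^\star_k\le4\rho^{3/2}\min(\omega_1,\omega_k)$ for $k\neq1$. Finally, $\omega_1^\star\le\sqrt{\rho K}\max_{k\ne1}\omega_k^\star\le4\rho^2\sqrt K\omega_1$. ∎

We now analyze any algorithm that applies C-Tracking to a sequence $\omega(s)$ and uses the stopping rule of Section 2. Call round $s\ge K$ *regular* if there is an answer $j$, with $j=\imath$ or $j\notin i^\star(\mu)$, such that
$$G_j(\omega(s),\tilde\mu(s))\ge\max_{\omega\in\Delta_K}G_\imath(\omega,\tilde\mu(s)).$$
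Let $U$ be the total number of irregular rounds. Put
$$e_k(s)=|\tilde\mu_k(s)-\mu_k|,\qquad Y_s=H\max_ke_k(s),\qquad r_s=1-T\Phi(\tilde\omega(s))\in[0,1].$$

**Lemma 2 (Loss of a Regular Round).** *If round $s$ is regular, then for every $\omega^\star\in\Omega^\star$,*
$$r_s\le B\epsilon_s+Y_s,\tag{5}$$
$$r_s\le B\epsilon_s+DT\sum_k(\tilde\omega_k(s)+\omega_k^\star)\,e_k(s).\tag{6}$$

*Proof.* We have $\Phi\ge G_j(\cdot,\mu)$, because either $j=\imath$ or the right side is zero. By Lemmas 6(c) and 7(a), replacing $\omega(s)$ with $\tilde\omega(s)$ lowers $G_j(\cdot,x)$ by at most $KL\epsilon_s\le B\epsilon_s/T$, for any $x\in J^K$. Taking $x=\mu$ and applying Lemma 7(c) gives (5).

For (6), apply Lemma 7(b) twice:
$$\begin{aligned}\Phi(\tilde\omega(s))&\ge G_j(\tilde\omega(s),\tilde\mu(s))-D\sum_k\tilde\omega_k(s)e_k(s)\\&\ge G_\imath(\omega^\star,\tilde\mu(s))-KL\epsilon_s-D\sum_k\tilde\omega_k(s)e_k(s)\\&\ge T^{-1}-KL\epsilon_s-D\sum_k(\tilde\omega_k(s)+\omega^\star_k)e_k(s).\qquad∎\end{aligned}$$

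**Lemma 3 (Information Deficit).** *Let $R(t)=t-T\Phi(N(t))$. There are nonnegative random variables $R_1(t),R_2(t)$ such that, for all $t\ge K$,*
$$R(t)\le U+R_1(t),\qquad\|R_1(t)\|_{48}\lesssim At^{3/4}+B\sqrt t,$$
$$R(t)\le3U+R_2(t),\qquad\|R_2(t)\|_6\lesssim qB\sqrt t+A^4/\gamma^3+B^2/\gamma.$$

*Proof.* For $t\le16K^2$ we have $R(t)\le t\le4B\sqrt t$, and we take $R_1(t)=R_2(t)=4B\sqrt t$. Now let $t>16K^2$. Sums over $s$ below run over $16K^2\le s<t$.

Lemmas 6(a) and 7(a), together with superadditivity, give $\Phi(N(t))\ge\sum_s\Phi(\tilde\omega(s))-KL$. Hence
$$R(t)\le16K^2+B+\sum_sr_s\le5B\sqrt t+\sum_sr_s.$$
Irregular rounds contribute at most $U$ to the last sum, and $\sum_s\epsilon_s\le\sqrt t$. By (5) we may take $R_1(t)=6B\sqrt t+\sum_sY_s$. Its norm is bounded by Minkowski's inequality and Lemma 8.

For the second bound, call $s$ *typical* if $Y_s+2R_1(s)/s\le\gamma$. Split the regular rounds into three groups.

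- *Typical rounds with $s<2U/\gamma$.* By (5), $r_s\le B\epsilon_s+\gamma$. The terms $\gamma$ add up to at most $2U$.
- *Typical rounds with $s\ge2U/\gamma$.* Here $R(s)\le U+R_1(s)\le\gamma s$, so $T\Phi(N(s)/s)\ge1-\gamma$. Choose $\omega^\star\le qN(s)/s$ in (6). Then $\sum_k\omega_k^\star e_k(s)\le qW(s)/s$, with $W$ as in Lemma 8.
- *Atypical rounds.* We use (5).

By Lemma 8, we may therefore take
$$R_2(t)=6B\sqrt t+DT\Big(W(t)+KW(1)+q\sum_s\frac{W(s)}s\Big)+\sum_sY_s\mathbf 1\{s\text{ atypical}\}.$$
Since $K\le\sqrt t$, the middle term has $L^6$ norm $\lesssim qDT\sigma K\sqrt t\le qB\sqrt t$.

For the last term, let $s_1=A^4/\gamma^4+B^2/\gamma^2$. For $s\ge s_1$,
$$\|Y_s+2R_1(s)/s\|_{48}\lesssim As^{-1/4}+Bs^{-1/2}\le2\gamma(s_1/s)^{1/4}.$$
Markov's inequality gives $\mathbb P(s\text{ atypical})^{1/12}\lesssim\min\{1,s_1/s\}$ for all $s$. By Minkowski's and Hölder's inequalities, the last term has $L^6$ norm at most
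$$\sum_s\|Y_s\|_{12}\,\mathbb P(s\text{ atypical})^{1/12}\lesssim\sum_{s\ge1}As^{-1/4}\min\{1,s_1/s\}\lesssim As_1^{3/4}.$$
Since $A\le\gamma s_1^{1/4}$, we have $As_1^{3/4}\le\gamma s_1=A^4/\gamma^3+B^2/\gamma$. ∎

**Proposition 1 (Expectation Bound).** *Under Assumptions 1 and 2,*
$$\mathbb E_\mu[\tau_\delta]\le T\ell+6\,\mathbb E_\mu U+C\min\{\mathcal R_1,\mathcal R_2\}.$$

*Proof.* Suppose $\tau_\delta>t\ge\max\{K,T\ell\}$. For $\lambda\in J$, the function $d(\cdot,\lambda)$ is convex with its minimum at $\lambda$, so projecting its argument on $J$ cannot increase it. With Lemmas 7(b) and 8, this gives
$$\beta_{t,\delta}>G_\imath(N(t),\hat\mu(t))\ge G_\imath(N(t),\tilde\mu(t))\ge\Phi(N(t))-DW(t).$$
Assumption 2 gives $T\beta_{t,\delta}\le T\ell+b(\sqrt T+T)\sqrt t\le T\ell+2B\sqrt t$. So, for $j=1,2$,
$$t-T\ell<3U+Z_j(t),\qquad Z_j(t):=R_j(t)+DT\,W(t)+2B\sqrt t.$$

Fix $j$ and put $x=\mathcal R_j\ge K$. Consider an integer $t=T\ell+u$ with $u\ge x$. We have $A\le x^{1/4}$ and $B\le\sqrt x$, and also $qB\le\sqrt x$ if $j=2$. Lemma 3 and the subadditivity of $t^{3/4}$ and $\sqrt t$ give
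$$\|Z_j(t)\|_6\lesssim x+x^{1/4}u^{3/4}+\sqrt{xu}\le3x^{1/4}u^{3/4}.$$
By Markov's inequality, $\mathbb P(\tau_\delta>t)\le\mathbb P(6U>u)+C'(x/u)^{3/2}$ for a universal $C'$. The sum over these $t$ is at most $6\,\mathbb EU+C''x$. The smaller values of $t$ contribute at most $T\ell+x+1$ to $\mathbb E\tau_\delta=\sum_{t\ge0}\mathbb P(\tau_\delta>t)$. ∎

*Proof of Theorem 1.* Let $j$ be the answer attaining the maximum in the sampling rule at round $s$. Since $i^\star$ is single-valued, either $j=\imath$ or $j\notin i^\star(\mu)$. Every round is thus regular, and Proposition 1 applies with $U=0$.

For unprojected TaS, a round can be irregular only if $\hat\mu(s)\ne\tilde\mu(s)$, which forces $\max_ke_k(s)>F/2$. Lemmas 6(b) and 8 give
$$\mathbb EU\le16K^2+\sum_{s\ge1}\min\{1,2Ke^{-\sqrt sF^2/(16\sigma^2)}\}\lesssim K^2+(\sigma^2\log(2K)/F^2)^2.$$
The term $K^2\le B^2$ is absorbed by either remainder. ∎

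## B Non-Asymptotic Bound for Sticky Track-and-Stop

*Proof of Theorem 2.* By Proposition 1, it suffices to show $\mathbb EU\lesssim K^2+m_\mu^2\log^2(e+m_\mu)$.

If $\mu\notin\mathcal C_s$, some arm has $N_k(s)d(\hat\mu_k(s),\mu_k)>8\log s$. Chernoff's inequality and a union bound over arms and counts give $\mathbb P(\mu\notin\mathcal C_s)\le2Ks^{-7}$. These probabilities sum to at most 1 over $s\ge16K^2$.

Now suppose that $\mu\in\mathcal C_s$, $s\ge16K^2$ and $\sqrt s>128m_\mu\log s$. The last two conditions exclude $\lesssim K^2+m_\mu^2\log^2(e+m_\mu)$ rounds. It remains to show that round $s$ is regular.

Since $N_k(s)\ge\sqrt s/2$, every $\lambda\in\mathcal C_s$ satisfies
$$(\tilde\mu_k(s)-\lambda_k)^2\le2\sigma^2d(\hat\mu_k(s),\lambda_k)\le32\sigma^2K\log(s)/\sqrt s.$$
This applies to $\mu$ too, so $\|\lambda-\mu\|_\infty<\min\{\epsilon_\mu,1/H\}$ on $\mathcal C_s$.

Choose $\lambda\in\mathcal C_s$ with $i_s\in i_F(\lambda)$, and let $\omega$ maximize $G_{i_s}(\cdot,\lambda)$. Lemma 7(c) with $x=\lambda$ gives $G_{i_s}(\omega,\mu)>0$, so $i_s\in i^\star(\mu)$. The definition of $\epsilon_\mu$ then gives $i_s\in i_F(\mu)$. Since $\mu\in\mathcal C_s$, the first element $\imath$ of $i_F(\mu)$ is a candidate answer. Hence $i_s=\imath$, and the round is regular. ∎

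## C Proofs of the Lower Bounds

### C.1 Preliminaries

Say that a walk $(S_m)$ is *calm at $m$* if $S_m^2\le3mh(m)$, and *calm* if it is calm at every $m\ge1$.

**Lemma 4 (Calm Walks).** *A standard Gaussian random walk is calm with probability $p_0>0$. It is calm at all $m\ge n$ with probability tending to 1 as $n\to\infty$.*

*Proof.* The second claim follows from the law of the iterated logarithm. Fix $n$ for which that probability is positive. Given $(S_m)_{m\ge n}$, the vector $(S_1,\dots,S_{n-1})$ has an everywhere positive density. The first claim follows. ∎

Suppose the mean vectors $x$ and $\mu$ differ only in the first coordinate, by $a$. If an event $E$ depends on the rewards of arm 1 only through the first $m$, the Cauchy–Schwarz inequality for the likelihood ratio gives
$$\mathbb P_\mu(E)\ge e^{-ma^2}\,\mathbb P_x(E)^2.\tag{7}$$

The event that arm 1 is the last arm to reach $n$ pulls is determined by the first $n$ rewards of arm 1 and the rewards of the other arms. So is the history up to the $n$-th pull of arm 1.

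### C.2 Proof of Theorem 3

Let $K=2$. For a reference vector $x$, let $S_{k,m}$ be the sum of the first $m$ rewards of arm $k$, minus $mx_k$.

Suppose both walks are calm at their current counts, and let $\lambda\in\operatorname{cl}(\neg i)$. The inequality $(y+y')^2\le\frac53y^2+\frac52y'^2$ gives
$$G_i(N(t),\hat\mu(t))\le5h(t)+\tfrac54\sum_kN_k(t)(x_k-\lambda_k)^2.$$
By (3), TaS then does not stop at time $t$, provided that
$$\text{for each }i,\text{ some }\lambda\in\operatorname{cl}(\neg i)\text{ has }\sum_kN_k(t)(x_k-\lambda_k)^2<0.8\,\ell.\tag{8}$$

**Lemma 5 (A Misleading Stretch).** *There are universal constants $\kappa\ge1$, $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and $\varsigma\in\{-1,1\}$, with $\mathbb P_x$-probability at least $c_0$:*

- *(E1) walk 2 is calm, and walk 1 is calm at all $m\le3n$;*
- *(E2) $|S_{2,m}|/m\le\kappa/\sqrt n$ for all $m\ge n$;*
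- *(E3) $2\kappa/\sqrt n\le\varsigma S_{1,m}/m\le5\kappa/\sqrt n$ for $2n\le m\le3n$.*

*For at least one labeling of the two arms, one can also require:*

- *(E4) arm 1 is the last to reach $n$ pulls.*

*Proof.* Both walks are calm with probability $p_0^2$. For one labeling, they are calm and (E4) holds with probability at least $p_0^2/2$.

Choose $\kappa\ge1$ with $4e^{-\kappa^2/2}\le p_0^2/4$. By Ville's inequality, (E2) and the condition $|S_{1,n}|\le\kappa\sqrt n$ each fail with probability at most $2e^{-\kappa^2/2}$. So with probability at least $p_0^2/4$, both conditions hold, (E4) holds, walk 2 is calm, and walk 1 is calm up to $n$.

This event is independent of the increments $S'_j=S_{1,n+j}-S_{1,n}$. Embed these in a Brownian motion and rescale. With probability bounded below by a positive constant depending only on $\kappa$,
$$|S'_j|\le9\kappa\sqrt n\quad(j\le2n),\qquad\varsigma S'_j\ge7\kappa\sqrt n\quad(n\le j\le2n).$$
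This gives (E3). It also gives $|S_{1,m}|\le10\kappa\sqrt n$ for $n\le m\le3n$, and hence (E1) for large $n$. If (E4) is dropped, the same argument works for either labeling. ∎

Put $t_n=\lfloor n^2/4\rfloor$. For large $n$, C-Tracking has the following property:
$$\text{if }\omega(s)=(0,1)\text{ whenever }N_1(s)\in[2n,3n],\text{ then }N_1(t_n)\le3n\text{ and }N_2(t_n)\ge n^2/5.\tag{9}$$
Indeed, $\tilde\omega_1(s)=\epsilon_s$ on such rounds. By Lemma 6, $N_1$ grows by at most $\sqrt{t_n}+2<n$ during any $t_n$ consecutive ones.

We may assume $\mathbb E_\mu\tau_\delta<\infty$. Let $g=\sqrt{2/T}$, with $T$ large.

*Proof of part 1.* Let $n=\lfloor T/20\rfloor$ and $\theta=1/n\le g/2$. Take
$$\mathcal M=(J\times\{0\})\cup([g,1]\times\{\theta\}),\qquad \mu=x=(0,0).$$
The correct answer is the value of the second mean. For $y_1\in J$,
$$G_0(\omega,y)=\tfrac12\big[\omega_1(g-y_1)_+^2+\omega_2(y_2-\theta)^2\big],\qquad G_\theta(\omega,y)=\tfrac12\omega_2y_2^2.$$
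The characteristic time of $\mu$ is therefore $2/g^2=T$. If $y_1\in[g,1]$, the only oracle weight at $y$ is $(0,1)$, whatever $y_2$ is.

Apply Lemma 5 with $\varsigma=1$ and without (E4). By (E3), $\hat\mu_1(s)\in[g,1]$ whenever $N_1(s)\in[2n,3n]$, so (9) applies. Condition (8) holds for all $t\le t_n$. For answer $\theta$, use $\lambda=\mu$. For answer 0, use $\lambda=(g,\theta)$ and note that $3ng^2+t_n\theta^2\le0.55$. Thus $\tau_\delta>t_n$ on this event, and
$$\mathbb E_\mu N_2(\tau_\delta)\ge c_0n^2/5.$$

Next, if both walks are calm, (8) holds as long as $tg^2<0.8\ell$. Hence $\tau_\delta\ge0.4T\ell$ with probability at least $p_0^2$. Lemma 6(b) gives
$$\mathbb E_\mu N_2(\tau_\delta)\ge p_0^2\big(\sqrt{0.4T\ell}-4\big).$$

Finally, (1) with $\lambda=(g,\theta)$ yields
$$\mathbb E_\mu\tau_\delta\ge T(\ell-1)+(1-\theta^2/g^2)\,\mathbb E_\mu N_2(\tau_\delta)\ge T\ell-T+\tfrac34\mathbb E_\mu N_2(\tau_\delta).$$
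Averaging the two bounds on $\mathbb E_\mu N_2(\tau_\delta)$ proves part 1 for large $T$. ∎

*Proof of part 2.* Let $C_1\ge1$ be a large universal constant. If $\ell\le C_1T$, part 1 suffices. Otherwise let $n=\lfloor\sqrt{T\ell}\rfloor$ and $a=n^{-1/2}$. For $C_1$ large enough, $(\kappa+1)a<g$.

Take $\mathcal M=\{y\in J^2:\max_ky_k\ne0\}$, with the sign of $\max_ky_k$ as the answer. If $y\in J^2$ has a positive coordinate, then
$$G_+(\omega,y)=\tfrac12\sum_k\omega_k(y_k)_+^2,\qquad G_-(\omega,y)=0.$$

Let $x=(g-a,g-a)$ and $\varsigma=-1$. Label the arms so that the event $E$ given by (E1)–(E4) has $\mathbb P_x(E)\ge c_0$. Set $\mu=(g,g-a)$, whose characteristic time is $T$. By (7) with $m=3n$, $\mathbb P_\mu(E)\ge c_0^2e^{-3}$.

On $E$, whenever $N_1(s)\in[2n,3n]$, we have $N_2(s)\ge n$, both empirical means lie in $J$, and
$$\hat\mu_2(s)\ge g-a-\kappa a>\max\{0,\hat\mu_1(s)\}.$$
So $\omega(s)=(0,1)$, and (9) applies. The point $\lambda=0$ lies in the closure of both alternative sets, and $t_ng^2\le\ell/2$. Hence (8) holds up to $t_n$, and $\mathbb E_\mu N_2(\tau_\delta)\gtrsim n^2$.

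By (1) with $\lambda=0$,
$$\mathbb E_\mu\tau_\delta\ge T(\ell-1)+\big(1-(1-a/g)^2\big)\mathbb E_\mu N_2(\tau_\delta)\ge T\ell-T+\frac ag\,\mathbb E_\mu N_2(\tau_\delta).$$
Since $an^2/g\gtrsim T^{5/4}\ell^{3/4}\ge T^2$, part 2 follows. ∎

### C.3 Proof of Theorem 4

Fix $\eta\in(0,1)$ and an integer $M\ge9$. Asymptotic notation refers to $n\to\infty$ with $\eta$ and $M$ fixed. It is uniform in $\delta$ and over the rounds and outcomes considered.

Let $S_{k,m}$ be the sum of the first $m$ rewards of arm $k$, and let $\hat\mu_{k,m}=S_{k,m}/m$. Let $t_1$ be the first time at which every arm has at least $n$ pulls, and let $a_k=N_k(t_1)$. Lemma 6(b) gives $t_1\le(n+6)^2$, so all counts up to time $t_1+n^2$ are below $n^3$. Put $\bar h=h(n^3)=O(\log\log n)$.

**Step 1: an event of constant probability.** First work under $\mathbb P_0$, where all three means are zero. The three walks are calm with probability $p_0^3$. We can therefore label the arms so that
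$$E_0=\{\text{arm 1 is the last to reach }n\text{ pulls, and each walk }k\text{ is calm up to }a_k\}$$
has probability at least $p_0^3/3$. Set $\mu=(n^{-1/2},0,0)$.

Let $\xi_j=\hat\mu_{2,a_2+j}-\hat\mu_{3,a_3+j}$. Given the history $\mathcal F_{t_1}$, the unused rewards are i.i.d. standard Gaussians. So on $E_0$,
$$\mathbb E_0\Big[\sum_{j=n}^{n^2}\xi_j^2\,\Big|\,\mathcal F_{t_1}\Big]\le\sum_{j=n}^{n^2}\Big(\frac2j+2\sum_{k=2,3}\frac{S_{k,a_k}^2}{(a_k+j)^2}\Big)\le2\log n+2+12\bar h.$$
By Markov's inequality, for large $n$, with conditional probability at least $\eta/3$,
$$\sum_{j=n}^{n^2}\xi_j^2\le2(1+\eta)\log n.\tag{10}$$

Let $E_1$ be the event that $E_0$ and (10) hold, that walks 2 and 3 are calm at all $m\ge n$, and that
$$|S_{k,m}-S_{k,m'}|\le4\sqrt{|m-m'|\log n}\qquad(k=2,3;\ m,m'\le n^3).\tag{11}$$
The last two requirements fail with probability $o(1)$, by Lemma 4 and a union bound. Thus $\mathbb P_0(E_1)\ge p_0^3\eta/9-o(1)$. The event $E_1$ involves only the first $n$ rewards of arm 1. By (7), $\mathbb P_\mu(E_1)$ is bounded away from zero.

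**Step 2: underestimating the best arm.** Let
$$z^2=\frac{(1+3\eta)\log n}{\log(M/3)}.$$
Define $f$ on $[n,2Mn]$ by $f(n)=0$, $f(m)=z\sqrt m$ for $m\ge2n$, and linear interpolation in between. Put
$$E_2=\big\{|S_{1,m}-S_{1,n}+f(m)|\le\sqrt{8Mn}\ \text{ for }n\le m\le2Mn\big\}.$$
This event is independent of $E_1$.

Let $\mathbb Q$ be obtained from $\mathbb P_\mu$ by giving the $m$-th reward of arm 1 the mean $f(m-1)-f(m)$, for $n<m\le2Mn$. Kolmogorov's inequality gives $\mathbb Q(E_2)\ge3/4$. We have
$$\sum_m(f(m)-f(m-1))^2\le\int_n^{2Mn} f'^2=z^2\big(2+\tfrac14\log M\big),$$
and therefore
$$\Lambda:=\mathrm{KL}(\mathbb Q,\mathbb P_\mu)=\tfrac12\sum_m\big(f(m)-f(m-1)+n^{-1/2}\big)^2\le(1+o(1))\,z^2\big(1+\tfrac18\log M\big).$$
Under $\mathbb Q$, $\log(d\mathbb Q/d\mathbb P_\mu)$ is Gaussian with mean $\Lambda$, so it is at most $\Lambda$ with probability $1/2$. Hence $\mathbb P_\mu(E_2)\ge e^{-\Lambda}/4$.

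From now on we work on $E_1\cap E_2$, where
$$|S_{1,m}+f(m)|\le(1+o(1))\sqrt{3nh(n)}\qquad(n\le m\le2Mn).\tag{12}$$

**Step 3: the best arm is neglected.** We claim that $N_1(t_1+n^2)<2Mn$. Suppose not. Let $t_2<t_3\le t_1+n^2$ be the first times at which $N_1$ equals $2n$ and $2Mn$, respectively.

*Counts of arms 2 and 3.* On $[t_1,t_3]$ all empirical means are $o(1)$, so they lie in $J$. They are almost surely distinct. For Gaussian arms, the second identity in (4) says that the squared weight of the empirical leader is the sum of the other two squared weights. Hence $|\omega_2(s)-\omega_3(s)|\le\omega_1(s)$, and
$$\tfrac12-\omega_1(s)\le\omega_k(s)\le\tfrac12\qquad(k=2,3).$$
By Lemma 6, on any subinterval of $[t_1,t_3]$ the increase of $N_k$ differs from the sum of the weights $\omega_k(s)$ by at most $3n+3\le4n$. Thus $\sum_{s=t_1}^{t_3-1}\omega_1(s)\le(2M+4)n$, and
$$|N_k(t_1+u)-a_k-\lfloor u/2\rfloor|\le3Mn\qquad(k=2,3;\ 0\le u\le t_3-t_1).\tag{13}$$

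*Gap between arms 2 and 3.* Let $\zeta(s)=\hat\mu_2(s)-\hat\mu_3(s)$. By (13) and $N_k\ge n$, we have $N_k(t_1+u)=\Omega(n+u)$ for $k=2,3$. Calmness gives $\zeta(t_1+u)^2=O(\bar h/(n+u))$. So the rounds with $u<n\log n$ contribute $O(\bar h\log\log n)=o(\log n)$ to $\sum\zeta^2$.

For $u\ge n\log n$, put $m=a_k+\lfloor u/2\rfloor$ and $m'=N_k(t_1+u)$. By (11), (13) and calmness,
$$|\hat\mu_{k,m}-\hat\mu_{k,m'}|\le\frac{|S_{k,m}-S_{k,m'}|+|m-m'|\,|\hat\mu_{k,m'}|}{m}=O\Big(\frac{\sqrt{n\log n}}u\Big).$$
The squares of the differences $\zeta(t_1+u)-\xi_{\lfloor u/2\rfloor}$ therefore sum to $O(1)$ over these $u$. Each index $\lfloor u/2\rfloor$ lies in $[n,n^2]$ and occurs at most twice. By (10) and the triangle inequality, for large $n$,
$$\sum_{s=t_1}^{t_3}\zeta(s)^2\le4(1+2\eta)\log n.\tag{14}$$

*Weight of arm 1.* Let $t_2\le s<t_3$. By (12), $\hat\mu_1(s)=-(1+o(1))z/\sqrt{N_1(s)}$. The other two empirical means are $O(\sqrt{\bar h/n})=o(z/\sqrt{N_1(s)})$. So the leader is some $k\in\{2,3\}$. It has the largest weight, so $\omega_k(s)\ge1/3$. The first identity in (4), applied at $\hat\mu(s)$, gives
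$$\frac{\omega_1\omega_k}{\omega_1+\omega_k}\cdot\frac{(1+o(1))z^2}{N_1(s)}=\frac{\omega_2\omega_3}{\omega_2+\omega_3}\zeta(s)^2\le\frac{\zeta(s)^2}4.$$
Since $\zeta(s)^2=o(z^2/N_1(s))$, this first shows that $\omega_1(s)=o(1)$. It then gives
$$\omega_1(s)\le c_sN_1(s),\qquad c_s=(1+o(1))\frac{\zeta(s)^2}{4z^2}.$$

Consequently $N_1(t)\le6n+\sum_{s=t_2}^{t-1}c_sN_1(s)$ for $t_2\le t\le t_3$. The discrete Grönwall inequality and (14) give
$$N_1(t_3)\le6n\exp\Big((1+o(1))\frac{1+2\eta}{1+3\eta}\log\frac M3\Big)<2Mn.$$
This contradicts the definition of $t_3$ and proves the claim.

**Step 4: TaS does not stop.** For $y\in[-1,0]$, the vector $(y,0,0)$ lies in $\operatorname{cl}(\neg i)$ for all three answers. For $t\le t_1$, take $y=0$. By calmness, the stopping statistic is at most $4.5h(t)$.

For $t_1<t\le t_1+n^2$, take $y=\min\{\hat\mu_1(t),0\}$. By Step 3, (12) and $f\ge0$, the statistic is at most
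$$\tfrac12N_1(t)(\hat\mu_1(t))_+^2+3h(t)\le(4.5+o(1))h(t).$$
By (3), $\tau_\delta>n^2$ on $E_1\cap E_2$.

Combining the four steps,
$$\mathbb E_\mu\tau_\delta\ge n^2\,\mathbb P_\mu(E_1)\mathbb P_\mu(E_2)\ge n^{2-\alpha-o(1)},\qquad\alpha=(1+3\eta)\frac{1+\frac18\log M}{\log(M/3)}.$$
Choose $\eta$ small and $M$ large, so that $\alpha<\frac18+\eta_0$. The Gaussian bounds in Section 2.2 of Garivier & Kaufmann (2016) give $6n\le T\le12n$, which completes the proof. ∎

## D Auxiliary Tools

### D.1 Cumulative Tracking

Parts (a) and (b) below are standard (Garivier & Kaufmann, 2016, Lemma 7).

**Lemma 6 (C-Tracking).** *Let $P_k(t)=1+\sum_{s=K}^{t-1}\tilde\omega_k(s)$. For all $t\ge K$:*

- *(a) $1-K\le N_k(t)-P_k(t)\le1$, and $\sum_k(P_k(t)-N_k(t))_+\le K$.*
- *(b) $N_k(t)\ge\sqrt t-2K$, and $\sum_{s=t}^{t+u-1}\epsilon_s\le\sqrt u$ for all $u\ge1$.*
- *(c) $\sum_k(\omega_k(t)-\tilde\omega_k(t))_+\le K\epsilon_t$. In particular, $\|\omega(t)-\tilde\omega(t)\|_\infty\le K\epsilon_t$.*

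*Proof.* (a) The differences $N_k(t)-P_k(t)$ start at zero and always sum to zero. The pulled arm has $P_k(t+1)-N_k(t)>0$, because these quantities sum to one. Its difference after the pull is thus at most one, and the other differences decrease. Both claims follow.

(b) We have $P_k(t)\ge1+\sqrt{K^2+t}-\sqrt{K^2+K}\ge\sqrt t-K$, and (a) gives the first claim. The sum in the second is at most $\sum_{j=1}^u(2\sqrt j)^{-1}\le\sqrt u$.

(c) Drop the time index. Let $\theta=\|\omega-\tilde\omega\|_\infty$ and $\psi(y)=\sum_k\min\{y,(\omega_k-\epsilon)_+\}$. The sum to be bounded is at most $\psi(\theta)$. Suppose $\psi(\theta)>K\epsilon$. Then $\theta>\epsilon$, and $\psi(\theta')>K\epsilon$ for some $\theta'\in(\epsilon,\theta)$.

Raise all coordinates of $\omega$ below $\epsilon$ to $\epsilon$, which adds mass at most $K\epsilon$. Compensate by removing at most $\min\{\theta',(\omega_k-\epsilon)_+\}$ from each coordinate $k$. This gives a feasible point within $\theta'$ of $\omega$, contradicting the minimality of $\theta$. ∎

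### D.2 Properties of Canonical Exponential Families

**Lemma 7 (Perturbation).** *Let $x,y\in J^K$ and $w,w'\in\mathbb R_+^K$.*

- *(a) $G_i(w,x)\le G_i(w',x)+L\sum_k(w_k-w'_k)_+$.*
- *(b) $|G_i(w,x)-G_i(w,y)|\le D\sum_kw_k|x_k-y_k|$.*
- *(c) If $\omega\in\Delta_K$ and $G_j(\omega,x)\ge\max_{\omega'\in\Delta_K}G_\imath(\omega',x)$, then $TG_j(\omega,\mu)\ge1-H\|x-\mu\|_\infty$.*

*Proof.* For $\lambda\in J$, the function $f=d(\cdot,\lambda)$ satisfies $0\le f\le L$, $f'(p)=\nu_p-\nu_\lambda$ and $\sigma^{-2}\le f''\le v^{-1}$ on $J$. This gives (a) and (b).

For (c), let $r=\|x-\mu\|_\infty$ and $\omega^\star\in\Omega^\star$. Applying (b) on both sides of $G_j(\omega,x)\ge G_\imath(\omega^\star,x)$ gives $TG_j(\omega,\mu)\ge1-2DTr$.

The usual self-bounding inequality for smooth functions gives $f'(p)^2=2\int_\lambda^pf'f''\le2f(p)/v$. So $\sqrt f$ is $(2v)^{-1/2}$-Lipschitz on $J$. By the triangle inequality in a weighted Euclidean norm, $\sqrt{G_i(\omega',\cdot)}$ is $(2v)^{-1/2}$-Lipschitz for $\|\cdot\|_\infty$, for every $i$ and every $\omega'\in\Delta_K$. Hence
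$$\sqrt{G_j(\omega,\mu)}\ge T^{-1/2}-2r/\sqrt{2v}.$$
Since $(1-u)_+^2\ge1-2u$, we get $TG_j(\omega,\mu)\ge1-r\sqrt{8T/v}$. ∎

### D.3 Concentration Results

Let $\bar e_{k,n}$ be the supremum over $m\ge n$ of the distance between $\mu_k$ and the projection on $J$ of the average of the first $m$ rewards of arm $k$. Put $W(t)=\sum_k\sum_{n=1}^t\bar e_{k,n}$.

**Lemma 8 (Estimation Errors).** *We have $\mathbb P(\bar e_{k,n}>y)\le2e^{-ny^2/(2\sigma^2)}$ for all $y>0$. Moreover, $\|W(t)\|_{48}\lesssim\sigma K\sqrt t$ for $t\ge1$, and $\|Y_s\|_{48}\lesssim As^{-1/4}$ for $s\ge16K^2$. Finally, for $t\ge K$,*
$$\sum_kN_k(t)e_k(t)\le W(t),\qquad\sum_{s=K}^{t-1}\sum_k\tilde\omega_k(s)e_k(s)\le W(t)+KW(1).$$

*Proof.* Suppose a projected average of $m\ge n$ rewards exceeds $\mu_k+y$. Then $\mu_k+y\in J$, and the unprojected average also exceeds it. The log-likelihood ratio of $\mu_k+y$ against $\mu_k$ is then at least $m\,d(\mu_k+y,\mu_k)\ge ny^2/(2\sigma^2)$. Ville's inequality, applied to each tail, gives the first claim.

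Integrating the tails gives $\|\bar e_{k,n}\|_{48}\lesssim\sigma/\sqrt n$ and $\|\max_k\bar e_{k,n}\|_{48}\lesssim\sigma\sqrt{\log(2K)/n}$. The norm bounds follow, since $N_k(s)\ge\sqrt s/2$ for $s\ge16K^2$.

The sequence $\bar e_{k,n}$ is nonincreasing in $n$, and $e_k(t)\le\bar e_{k,N_k(t)}$. This gives the first pathwise inequality.

For the second, fix $k$ and put $a_s=\bar e_{k,N_k(s)}$, which is nonincreasing in $s$. By Lemma 6(a), the partial sums of $\tilde\omega_k(s)-\mathbf 1\{k_{s+1}=k\}$ are at most $K$. Summation by parts gives
$$\sum_{s=K}^{t-1}\tilde\omega_k(s)a_s\le\sum_{s=K}^{t-1}\mathbf 1\{k_{s+1}=k\}a_s+Ka_K\le\sum_{n=1}^t\bar e_{k,n}+K\bar e_{k,1}.$$
Summing over $k$ completes the proof. ∎
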